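# Every Reversible Environment with Many Reachable States Has Hard Value Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Is an optimal $Q$-function harder to represent than the model that defines it? Known separations answer this for environments that were built to contain a hard computation. We answer it for all deterministic environments with a time-reversal symmetry. Fix such an environment with $n$-bit states, polynomial horizon and a polynomial-size model, and let $N$ be the largest number of states reachable from one state in a given number of steps. If $N\ge 2^{n^{\varepsilon}}$, then some polynomial-size reward has an optimal $Q$-function with no polynomial-size circuit of any depth, unless $\mathbf{NP}\subseteq\mathbf{P/poly}$. If $\mathbf{NP}$ is exponentially hard for circuits, the largest ratio of value size to model size is $N^{\Theta(1)}$ up to polynomial factors. The gap is then determined by a single parameter of the transition graph. When actions can be undone, this holds even if the learner may choose an arbitrary latent encoding for each reward. On the full state space $\{0,1\}^n$, we also prove an unconditional $\mathbf{AC}^0$ separation for every reversible environment, and conditional lower bounds for constant-depth networks and for policies started at a random state. The proofs turn small value functions into subroutines for new rewards.

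## 1 Introduction

Model-based reinforcement learning (RL) represents the transition and reward functions of a task. Model-free RL represents a value function or a policy. Either approach needs a function class that contains its target, so it matters which target is the simpler one.

Zhu, Huang and Russell (2024) studied this question through circuit complexity. They constructed Markov decision processes (MDPs) whose models lie in $\mathbf{AC}^0$ and whose optimal $Q$-functions do not, and they observed a similar gap in MuJoCo experiments. Their underlying question was whether the gap is a universal phenomenon. Feng and Zhong (2024) strengthened the separation to $\mathbf{NP}$-completeness, using MDPs whose states contain a Boolean formula.

In these results the author of the lower bound designs the dynamics and the state encoding. A learner is given the dynamics and may choose its own encoding. The results therefore leave open that a particular environment has simple values for all simple rewards, perhaps because of its symmetries or because of a good learned representation.

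We rule this out for reversible environments, apart from those small enough for exhaustive search. This class includes navigation on undirected graphs, permutation puzzles, and a standard discretization of frictionless mechanics. Our contributions are as follows.

- **A characterization.** In every reversible environment, small circuits for values give small circuits for arbitrary $\mathbf{NP}$ problems on $\Theta(\log N)$ bits (Theorem 3.1). Under exponential hardness of $\mathbf{NP}$, all simple rewards have simple values if and only if $N$ is polynomial (Corollary 3.2).
- **Independence of the encoding.** When actions can be undone, the same bounds hold for latent models with arbitrary, reward-dependent encoders (Theorem 3.5).
- **Bounded depth.** The $\mathbf{AC}^0$ separation holds unconditionally in every reversible environment on $\{0,1\}^n$ with horizon $n^{\Omega(1)}$. Under a growth condition, the separation for $\mathbf{AC}^d$ or $\mathbf{TC}^0$ holds exactly when that class does not contain $\mathbf{NP}$ (Theorem 3.6). For these environments, this identifies the necessary and sufficient assumption for the second open question of Zhu et al.
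- **Loss of return.** Under uniform growth and a cryptographic assumption, some simple reward makes every polynomial-size policy suboptimal from a random initial state (Theorem 3.8).

### 1.1 Related work

**Models versus values.** Allender et al. (2002) and Liberatore (2004) showed that succinct MDPs can lack small value functions or policies unless complexity classes collapse. Dong et al. (2020) separated models from values by counting linear pieces. Ghugare et al. (2026) used time hierarchy theorems to separate policies with different computational budgets. Like the two papers above, these works construct their hard environments. Richens et al. (2025) study the reverse problem of extracting a model from an agent.

**Hardness for every structure.** Grohe (2007), Chandrasekaran et al. (2008), and Chen and Giménez (2010) prove hardness for all sufficiently rich structures in constraint satisfaction, inference and planning, respectively. Our statements are in that spirit. Chen and Giménez fix the causal graph and let the reduction choose the actions. Here the entire transition function is fixed. We know of no earlier characterization in this setting.

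**Circuit complexity.** Assuming small circuits and then using them in a further construction is a classical strategy (Kannan, 1982). We use approximate counting by hashing (Sipser, 1983; Stockmeyer, 1983). Our numbering of states adapts the use of counting for ranking and compression (Goldberg and Sipser, 1991; Trevisan et al., 2005). The new step is to carry these out using only the value functions of an arbitrary given environment.

### 1.2 Notation

Write $[A]=\{1,\dots,A\}$, and let $\mathbb 1[\cdot]$ denote an indicator. Logarithms are base two, and affine maps are over $\mathbb F_2$. We identify $\{0,1\}^k$ with $\{0,\dots,2^k-1\}$. The symbol $P$ denotes a polynomial in the state length $n$, horizon $H$ and number of actions $A$. It may change between occurrences, but it never depends on the environment in any other way.

## 2 Preliminaries

### 2.1 Markov decision processes

An *environment* consists of a state space $\mathcal S\subseteq\{0,1\}^n$, an action set $[A]$, a horizon $H$, and a deterministic transition function $T:\mathcal S\times[A]\to\mathcal S$. The set $\mathcal S$ need not be easy to recognize or to sample.

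A *reward* is a sequence of functions $r_h:\mathcal S\times[A]\to\{0,1\}$ for $0\le h<H$. Its optimal values are given by $V^*_H=0$ and

$$Q^*_h(s,a)=r_h(s,a)+V^*_{h+1}(T(s,a)),\qquad V^*_h(s)=\max_a Q^*_h(s,a).$$

We write $Q^*[r]$ for the function $(h,s,a)\mapsto Q_h^*(s,a)$. Its values are integers, so by rounding, our lower bounds also apply to approximation within $1/3$. A *policy* is a sequence of maps $\pi_h:\mathcal S\to[A]$.

Write $s\to s'$ if $T(s,a)=s'$ for some $a$. Let $R_t(s)$ be the set of states reachable from $s$ in exactly $t$ steps. The *volume* of the environment is

$$N=\max_{s\in\mathcal S,\ 0\le t<H}|R_t(s)|.$$

**Definition 2.1 (Reversibility).** An environment is *reversible* if it comes with an involution $\rho:\mathcal S\to\mathcal S$ such that $s\to s'$ implies $\rho(s')\to\rho(s)$. It is *undirected* if $\rho$ is the identity.

Reversing a path gives

$$s'\in R_t(s)\iff \rho(s)\in R_t(\rho(s')).\tag{1}$$

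An environment is undirected when each move can be undone by another move. For an example with momentum, let $q,q'$ be consecutive positions in a finite abelian group, and take the Verlet scheme

$$T((q,q'),a)=\big(q',\ 2q'-q+F(q',a)\big).$$

This is reversible with $\rho(q,q')=(q',q)$ for every controlled force $F$.

### 2.2 Circuit complexity

Let $\operatorname{size}(f)$ be the least number of vertices, including inputs, in a fan-in-two Boolean circuit that agrees with $f$ on its domain. Circuits for rewards, values and policies receive $h$ as an input. A *polynomial family* is a sequence of reversible environments, one for each $n$, in which $H$, $A$, $\operatorname{size}(T)$ and $\operatorname{size}(\rho)$ are at most $\operatorname{poly}(n)$.

We use the nonuniform classes $\mathbf{AC}^d$, $\mathbf{AC}^0[p]$ for prime $p$, $\mathbf{TC}^0$ and $\mathbf{P/poly}$; see Arora and Barak (2009). Each is closed under polynomially many parallel evaluations and a constant number of compositions. On Boolean inputs, polynomial-size ReLU networks with polynomial-bit weights correspond to $\mathbf{P/poly}$, and those of constant depth correspond to $\mathbf{TC}^0$.

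**Proposition 2.2 (Furst et al., 1984; Razborov, 1987; Smolensky, 1987).** Majority belongs to neither $\mathbf{AC}^0$ nor $\mathbf{AC}^0[p]$ for any prime $p$.

For a circuit $C$ with $|C|$ vertices and inputs $y,z\in\{0,1\}^k$, define

$$(\exists C)(y)=\max_z C(y,z).$$

After padding, every $\mathbf{NP}$ problem has this form with $|C|\le\operatorname{poly}(k)$. Only the conclusions that cite it use the following strengthening of $\mathbf{NP}\not\subseteq\mathbf{P/poly}$.

**Assumption 2.3 (Exponential hardness).** There are a constant $c>0$ and circuits $C_k$ of size $\operatorname{poly}(k)$ such that $\operatorname{size}(\exists C_k)\ge2^{ck}$ for all large $k$.

### 2.3 The representation gap

Let $\sigma=\operatorname{size}(T)+\operatorname{size}(\rho)$. The *representation gap* of a reversible environment is

$$\Gamma=\max\left\{1,\ \max_r\frac{\operatorname{size}(Q^*[r])}{\sigma+\operatorname{size}(r)}\right\}.$$

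It is the largest factor by which a value function in this environment can exceed its model in size.

## 3 Theoretical Results

### 3.1 Warm-up example

In the Parity MDP of Zhu et al., an action flips two bits of the state. Write the state as $(y,z,w)$, where $y,z\in\{0,1\}^k$ and $w$ has at least two bits. During the first $k$ steps, give reward 1 to actions that leave $y$ alone. At step $k$, give reward $C(y,z)$, and give nothing afterwards. The agent can write any $z$ in $k$ steps, so

$$V_0^*(y,0,0)=k+1\iff(\exists C)(y)=1.$$

This works because the reward can read both the instance and the witness from the current state. In a general environment it can read neither. Every step may scramble the state, and recovering a path from its endpoint may be cryptographically hard (Charles et al., 2009).

By (1), however, deciding where a state could have come from is itself a goal-reaching problem in the same environment. If the value function of that problem is hard, we have a separation already. If it is easy, a second reward can call its circuit to reconstruct a path to the current state. All our lower bounds use this alternative.

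### 3.2 All reversible environments

**Theorem 3.1 (Main theorem).** Every reversible environment satisfies $\Gamma\le N^2P$. Conversely, for every $k\ge1$ with $4^k\le N/3$ and every circuit $C$ on $2k$ inputs,

$$\operatorname{size}(\exists C)\le\Gamma^3\,(\sigma+|C|)\,P.$$

This theorem is unconditional. Its proof uses values three times: to find a spanning tree, to number the leaves of that tree, and to search the numbered leaves for a witness.

**Corollary 3.2.** Consider any polynomial family.

1. Suppose $N\ge2^{n^\varepsilon}$ for some $\varepsilon>0$ and all large $n$. Then every polynomial-size reward has a polynomial-size optimal $Q$-function if and only if $\mathbf{NP}\subseteq\mathbf{P/poly}$.
2. Under Assumption 2.3, every polynomial-size reward has a polynomial-size optimal $Q$-function if and only if $N\le\operatorname{poly}(n)$. Moreover,
$$N^{c/6}/\operatorname{poly}(n)\ \le\ \Gamma\ \le\ N^2\operatorname{poly}(n).$$

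Both equivalences also hold for optimal policies in place of optimal $Q$-functions.

**Remark 3.3 (Invertible dynamics).** Suppose each action is a permutation, and both it and its inverse have polynomial-size circuits. The disjoint union of this environment and its inverse is reversible, with $\rho$ exchanging the two copies. The lower bounds of Corollary 3.2 on values therefore hold in at least one direction of time, even without a reversal symmetry.

### 3.3 Learned encodings

A separation can depend on the encoding. In the Parity MDP with its original reward, $V_h^*$ depends only on the Hamming weight of the state. Append that weight to the state. It has $O(\log n)$ bits and is easy to update, so both the model and $Q^*$ now lie in $\mathbf{AC}^0$.

Methods such as MuZero (Schrittwieser et al., 2020) learn an encoding together with latent dynamics and a value head. The next definition allows any exact representation of this kind and does not charge for the encoder.

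**Definition 3.4 (Latent model).** A *latent model* for a reward $r$ assigns to each state a nonempty set of codes in $\{0,1\}^m$. Different states may share codes. It includes a circuit that, given $h$, $a$ and any code of $s$, outputs $r_h(s,a)$ and a code of $T(s,a)$.

Let $\operatorname{mod}(r)$ be the least size of such a circuit over all choices of $m$ and codes. Let $\operatorname{val}(r)$ be the least size when the circuit must also output $Q_h^*(s,a)$. Define

$$\Gamma_{\rm lat}=\max\left\{1,\ \max_r\frac{\operatorname{val}(r)}{\sigma+\operatorname{mod}(r)}\right\}.$$

**Theorem 3.5.** In undirected environments, Theorem 3.1 holds with $\Gamma_{\rm lat}$ in place of $\Gamma$. Furthermore, unless $\mathbf{NP}\subseteq\mathbf{P/poly}$, every undirected polynomial family with $N\ge2^{n^\varepsilon}$ has rewards for which $\operatorname{mod}(r)$ is polynomially bounded and $\operatorname{val}(r)$ is not.

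For these rewards, some encoding makes the model small, but no encoding makes the model and the values small together.

### 3.4 Bounded depth

When every bit string is a state, the reduction can be made shallow.

**Theorem 3.6.** Let $\mathcal C$ be one of the circuit classes of Section 2.2, and fix $\varepsilon\in(0,1)$. Consider a polynomial family with $\mathcal S=\{0,1\}^n$ and $T,\rho\in\mathcal C$.

1. If $H\ge n^\varepsilon$ and $\mathcal C$ is $\mathbf{AC}^0$ or $\mathbf{AC}^0[p]$, then some reward $r\in\mathcal C$ has $Q^*[r]\notin\mathcal C$.
2. Suppose that for all large $n$ there is a $t<H$ such that $|R_t(s)|\le2^{n-n^\varepsilon}$ for every state, and $|R_t(s)|\ge2^{n^\varepsilon}$ for at least a $1/\operatorname{poly}(n)$ fraction of states. Then
$$Q^*[r]\in\mathcal C\text{ for every reward }r\in\mathcal C\quad\iff\quad\mathbf{NP}\subseteq\mathcal C.$$

The growth condition holds whenever the transition graph is vertex-transitive and $N\ge2^{n^\varepsilon}$. In that case $|R_t(s)|$ does not depend on $s$ and grows by a factor of at most $A$ per step, so we can take the first $t$ at which it reaches $2^{n^\varepsilon}$.

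**Remark 3.7 (Stochastic transitions).** For a stochastic MDP, let $s\to s'$ mean that some action reaches $s'$ with positive probability. For $\mathcal C\supseteq\mathbf{TC}^0$, the forward implication in part 2 still holds for exact $Q$-functions. Its proof uses only goal rewards and the test $V^*>0$.

### 3.5 Random initial states

The previous results concern correctness at every state. The last one concerns expected return. A *one-way permutation* is a family of permutations of $\{0,1\}^k$ that has polynomial-size circuits, and that polynomial-size circuits invert with probability only $k^{-\omega(1)}$.

**Theorem 3.8.** Assume that one-way permutations exist. Consider an undirected polynomial family on $\{0,1\}^n$. Suppose that for all large $n$ there are $t<H/2$ and $K\in[2^{n^\varepsilon},2^{n-n^\varepsilon}]$ with

$$K\le|R_t(s)|\le K\operatorname{poly}(n)\quad\text{for all }s.$$

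Then there is a polynomial-size reward for which every polynomial-size policy, started at a uniformly random state, loses at least $1/3$ in expected return for infinitely many $n$.

This applies in particular to the greedy policy of any polynomial-size $Q$-network, however it was trained. All proofs are in Appendix B.

## 4 Conclusions

In reversible environments, the gap between models and values does not require specially designed dynamics. Under exponential hardness of $\mathbf{NP}$, it is polynomially related to the number of reachable states. When actions can be undone, learning an encoding does not change this.

The hard rewards are shown to exist rather than given explicitly, and they depend on time. Particular rewards can still have simple values. The results also concern representation only: a small model need not be easy to plan in. Three questions remain.

1. Does Corollary 3.2 hold for all deterministic environments? Our proof needs to search backward in time.
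2. What replaces $N$ for approximate values in stochastic environments?
3. Is there one explicit distribution over simple rewards that is hard in every environment of large volume?

## References

- E. Allender, S. Arora, M. Kearns, C. Moore, A. Russell. A note on the representational incompatibility of function approximation and factored dynamics. *NIPS*, 2002.
- S. Arora, B. Barak. *Computational Complexity: A Modern Approach*. Cambridge University Press, 2009.
- V. Chandrasekaran, N. Srebro, P. Harsha. Complexity of inference in graphical models. *UAI*, 2008.
- D. Charles, K. Lauter, E. Goren. Cryptographic hash functions from expander graphs. *Journal of Cryptology*, 2009.
- H. Chen, O. Giménez. Causal graphs and structurally restricted planning. *JCSS*, 2010.
- K. Dong, Y. Luo, T. Yu, C. Finn, T. Ma. On the expressivity of neural networks for deep reinforcement learning. *ICML*, 2020.
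- G. Feng, H. Zhong. Rethinking model-based, policy-based, and value-based reinforcement learning via the lens of representation complexity. *NeurIPS*, 2024. arXiv:2312.17248.
- M. Furst, J. Saxe, M. Sipser. Parity, circuits, and the polynomial-time hierarchy. *Mathematical Systems Theory*, 1984.
- R. Ghugare, M. Bortkiewicz, A. Ziarko, B. Eysenbach. On the role of computation in reinforcement learning. arXiv:2602.05999, 2026.
- A. Goldberg, M. Sipser. Compression and ranking. *SIAM Journal on Computing*, 1991.
- M. Grohe. The complexity of homomorphism and constraint satisfaction problems seen from the other side. *JACM*, 2007.
- R. Kannan. Circuit-size lower bounds and non-reducibility to sparse sets. *Information and Control*, 1982.
- P. Liberatore. On polynomial sized MDP succinct policies. *JAIR*, 2004.
- A. Razborov. Lower bounds on the size of bounded depth circuits over a complete basis with logical addition. *Mathematical Notes*, 1987.
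- J. Richens, D. Abel, A. Bellot, T. Everitt. General agents contain world models. arXiv:2506.01622, 2025.
- J. Schrittwieser et al. Mastering Atari, Go, chess and shogi by planning with a learned model. *Nature*, 2020.
- M. Sipser. A complexity theoretic approach to randomness. *STOC*, 1983.
- R. Smolensky. Algebraic methods in the theory of lower bounds for Boolean circuit complexity. *STOC*, 1987.
- L. Stockmeyer. The complexity of approximate counting. *STOC*, 1983.
- L. Trevisan, S. Vadhan, D. Zuckerman. Compression of samplable sources. *Computational Complexity*, 2005.
- H. Zhu, B. Huang, S. Russell. On representation complexity of model-based and model-free reinforcement learning. *ICLR*, 2024. arXiv:2310.01706.

## Appendix A. Useful Results

**Two kinds of reward.** Fix $t<H$ and a target $G\subseteq\mathcal S$. The *goal reward* is $r_h(s,a)=\mathbb 1[h=t,\ s\in G]$. For $h\le t$, it satisfies

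$$V_h^*(s)>0\iff R_{t-h}(s)\cap G\ne\emptyset.\tag{2}$$

Now also fix a set of allowed triples $(h,s,a)$. The *search reward* pays 1 for each allowed move before time $t$, pays $\mathbb 1[s\in G]$ at time $t$, and pays nothing otherwise. For $h\le t$, it satisfies

$$V_h^*(s)=t-h+1\iff\text{allowed moves lead from $s$ at time $h$ to $G$ at time $t$}.\tag{3}$$

Either test takes $A$ evaluations of $Q^*$.

**Claim A.1.** Let $g:\{0,1\}^n\to\{0,1\}^j$ be a uniformly random affine map. Fix a nonempty set $B\subseteq\{0,1\}^n$ and $z\in\{0,1\}^j$, and put $\mu=|B|2^{-j}$. Then

$$\max\{\mu-\mu^2/2,\ 1-1/\mu\}\le\Pr[z\in g(B)]\le\mu.$$

*Proof.* The events $g(s)=z$ are pairwise independent and have probability $2^{-j}$. Apply inclusion–exclusion, Chebyshev's inequality and the union bound. ∎

We need to estimate the sizes of exponentially many sets using one short list of targets, fixed in advance.

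**Lemma A.2.** Let $\mathcal B$ be a collection of at most $H2^n$ subsets of $\{0,1\}^n$. There are at most $P$ affine maps $g$ and a circuit of size $P$ with the following property. For every $B\in\mathcal B$, given the bits $\mathbb 1[0\in g(B)]$, the circuit outputs a rational number $\hat c$ with

$$|B|/(1+1/H)\le\hat c\le|B|.$$

*Proof.* Put $\theta=1/(36H)$ and $J=n+\lceil\log(1/\theta)\rceil$. For each $0\le j\le J$, draw $M$ independent affine maps into $\{0,1\}^j$. Let $q_j(B)$ be the fraction of them with $0\in g(B)$.

By Hoeffding's inequality, $q_j(B)$ differs from its mean by more than $\theta^2$ with probability at most $2e^{-2M\theta^4}$. By a union bound, for some $M\le P$ we can fix the maps so that this happens for no pair $(j,B)$.

If $B$ is empty, then $q_0=0$ and the circuit outputs 0. Otherwise put $\mu_j=|B|2^{-j}$. Since $\mu_0\ge1$ and $\mu_J\le\theta$, some $j'$ has $2\theta\le\mu_{j'}<4\theta$. Claim A.1 gives

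$$q_{j'}\ge2\theta(1-2\theta)-\theta^2\ge\theta.$$

The circuit takes the largest $j$ with $q_j\ge\theta$. Then $j\ge j'$, so $\mu_j<4\theta$ and

$$|q_j-\mu_j|\le\theta^2+\mu_j^2/2\le9\theta^2\le9\theta q_j.$$

It outputs $\hat c=(1-9\theta)2^jq_j$. The required bounds follow from $(1+9\theta)/(1-9\theta)\le1+1/H$. ∎

**Claim A.3 (Uniform bounds).** Fix a polynomial family, and suppose every reward family in $\mathcal C$ has its $Q$-functions in $\mathcal C$. Then all rewards satisfying a common $\mathcal C$-bound on size and depth have $Q$-functions satisfying a common $\mathcal C$-bound.

*Proof.* Index the bounds by integers $b$. For example, for $\mathbf{AC}^d$ use size $bn^b$ and depth $b(1+\log n)^d$. At each $n$ there are finitely many rewards, so some $b$ suffices at that length.

If no $b$ sufficed for all $n$, we could choose lengths $n_1<n_2<\cdots$ and, at length $n_b$, one of the given rewards whose $Q$-function violates bound $b$. With zero rewards at the other lengths, this is a single reward family contradicting the hypothesis. ∎

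## Appendix B. Proofs of Main Results

### B.1 Proof of Theorem 3.1

**Upper bound.** On input $(h,s,a)$, list the states reachable from $T(s,a)$ at each later time below $H$. Each list has at most $N$ entries. It is obtained from the previous list by applying all actions and removing duplicates by pairwise comparison. Backward induction over the lists gives $Q_h^*(s,a)$. This uses at most $HNA$ copies of the circuits for $T$ and $r$, and $N^2P$ further gates. Hence $\Gamma\le N^2P$.

For the lower bound, define

$$W(x)=\max\Big\{x,\ \max_{r:\,\operatorname{size}(r)\le x}\operatorname{size}(Q^*[r])\Big\}.$$

**Lemma B.1.** Put $x_0=P(\sigma+|C|)$ and $x_{i+1}=P\cdot W(x_i)$. If $k\ge1$ and $4^k\le N/3$, then $\operatorname{size}(\exists C)\le x_3$.

Since $W(x)\le2\Gamma x$ for $x\ge\sigma$, the lemma implies the theorem.

*Proof.* Fix a state $o$ and a time $t<H$ with $|R_t(o)|=N$. Write $L_h=R_h(o)$.

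**Round 1: a spanning tree.** Take the goal reward with target $\{\rho(o)\}$ at time $t$. Its size is at most $x_0$. By (1) and (2), for $h\le t$,

$$s\in L_h\iff V^*_{t-h}(\rho(s))>0.$$

The predecessors of $s$ are exactly the states $\rho(T(\rho(s),b))$ for $b\in[A]$. For $1\le h\le t$ and $s\in L_h$, let $\operatorname{par}_h(s)$ be the predecessor in $L_{h-1}$ with the least $b$.

These parents define a tree on the nodes $(h,s)$ with $h\le t$ and $s\in L_h$, rooted at $(0,o)$. We reserve the word *leaf* for its $N$ nodes at depth $t$.

Call $(h,s,a)$ a *tree move* if $s\in L_h$ and $\operatorname{par}_{h+1}(T(s,a))=s$. Tree moves lead from a node to exactly its children. Order the distinct children by the least action that reaches them.

We can now test membership in $L_h$, compute a parent, test a tree move, and list the children of a node. Each operation takes at most $P$ evaluations of $T$, $\rho$ and the first $Q$-function. Each therefore has size at most $P\cdot W(x_0)$.

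**Round 2: numbering the leaves.** For a node $v$, let $B(v)$ be the set of states at the leaves below it, and put $c(v)=|B(v)|$. Apply Lemma A.2 to the sets $B(v)$.

For each resulting map $g$, take the search reward whose allowed moves are the tree moves and whose target is $\{s:g(s)=0\}$. There are at most $P$ such rewards, each of size at most $x_1$. By (3), their $Q$-functions tell us whether $0\in g(B(v))$. With $\eta=1/H$, we can thus compute an estimate

$$c(v)/(1+\eta)\le\hat c(v)\le c(v)$$

at every node, in size $P\cdot W(x_1)$.

Give a node $v$ at depth $h$ the integer *capacity*

$$m(v)=\left\lceil\hat c(v)(1+\eta)^{h-t}\right\rceil.$$

This requires only arithmetic on numbers of at most $P$ bits. Every leaf has capacity 1. The root has capacity at least $N(1+\eta)^{-t-1}\ge N/3\ge4^k$. If $h<t$, summing over the children $u$ of $v$ gives

$$\sum_u m(u)\ \ge\ \sum_u c(u)(1+\eta)^{h-t}\ \ge\ \hat c(v)(1+\eta)^{h-t}.$$

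The left side is an integer, so it is at least $m(v)$.

We now assign to each node an integer interval $I(v)$ with at most $m(v)$ elements. The root receives $\{0,\dots,4^k-1\}$. The children of $v$ divide $I(v)$ in order: each takes as many of the smallest remaining elements as its capacity permits. By the inequality above, they exhaust $I(v)$.

Every integer in the root interval therefore reaches a leaf, and each leaf receives at most one integer. This numbering is computable in both directions in size $P\cdot W(x_1)$:

- Given an integer, descend from the root. At each level, compute the intervals of the children and choose the one containing the integer.
- Given a leaf, follow parents to the root. Then compute the intervals back down that path.

**Round 3: searching for a witness.** Let $G$ consist of the leaf states that received a number $2^ky+z$ with $C(y,z)=1$. Take the search reward with tree moves and target $G$. Its size is at most $x_2$. By (3), its $Q$-function tells us whether $B(v)\cap G\ne\emptyset$ for any node $v$.

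Given $y$, put $J_y=\{2^ky,\dots,2^ky+2^k-1\}$. Compute the two root-to-leaf paths of the endpoints of $J_y$. Let $\mathcal V_y$ be the set of nodes $v$ whose parent lies on one of these paths and for which $I(v)\subseteq J_y$. Then $|\mathcal V_y|\le2AH$.

The intervals of these nodes cover $J_y$. To see this, take $i\in J_y$ and let $v$ be the first node on its path with $I(v)\subseteq J_y$. Such a node exists because the last interval is $\{i\}$. It is not the root because $k\ge1$. The interval of its parent meets $J_y$ without being contained in it, so it contains an endpoint of $J_y$. Hence $v\in\mathcal V_y$.

It follows that

$$(\exists C)(y)=1\iff B(v)\cap G\ne\emptyset\text{ for some }v\in\mathcal V_y.$$

The right side is computable in size $P\cdot W(x_2)=x_3$. ∎

### B.2 Proof of Corollary 3.2

Suppose every polynomial-size reward has a polynomial-size $Q$-function. By Claim A.3, $W(x)$ is polynomially bounded whenever $x$ is. Lemma B.1 then gives

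$$\operatorname{size}(\exists C)\le\operatorname{poly}(n)\quad\text{whenever }|C|\le\operatorname{poly}(n)\text{ and }4^k\le N/3.\tag{4}$$

If $N\ge2^{n^\varepsilon}$, any $\mathbf{NP}$ instance and its witness fit within such a $k$ for a polynomially larger $n$. Thus $\mathbf{NP}\subseteq\mathbf{P/poly}$.

Conversely, given circuits for $T$ and $r$, the statement $Q_h^*(s,a)\ge v$ is an $\mathbf{NP}$ predicate whose witness is an action sequence. If $\mathbf{NP}\subseteq\mathbf{P/poly}$, hardwiring these circuits and testing $v=1,\dots,H$ computes $Q^*$. This proves part 1.

For part 2, take the largest $k$ with $4^k\le N/3$, so that $2^k>\sqrt{N/12}$, and use $C=C_k$. We may ignore lengths at which $N$ is below a fixed constant. Assumption 2.3 and (4) imply $N\le\operatorname{poly}(n)$. The converse and both bounds on $\Gamma$ follow from Theorem 3.1.

Finally, maximizing $Q^*$ over $A$ actions gives an optimal policy, and running an optimal policy for at most $H$ steps gives $Q^*$. For polynomial-size rewards, one therefore has polynomial size exactly when the other does. ∎

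### B.3 Proof of Theorem 3.5

For the upper bound, encode $s$ by pairs $(s,z)$, where $z$ is a code of $s$ in a smallest latent model. Run the exhaustive search of Section B.1, using the first component to remove duplicates. This gives

$$\operatorname{val}(r)\le N^2P\,(\sigma+\operatorname{mod}(r)).$$

For the lower bound, inspect the proof of Lemma B.1 with $\rho$ equal to the identity. Every state handled by one of its circuits is the input state, the fixed root $o$, or the result of applying an action to a state already handled. In particular, a parent is obtained by applying an action.

For every reward used in that proof, fix a latent model attaining $\operatorname{val}(r)$. After each round, define a *record* of $s$ to consist of $s$ and one code of $s$ for each reward introduced so far. From a record we can evaluate all their $Q$-functions. We can also apply an action to it, by updating each component. We hardwire one record of $o$.

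Every circuit in the proof can therefore operate on records. Its Boolean and numerical results depend only on the underlying states, so the rewards are the same functions as before. The records from earlier rounds serve as the codes of a latent model for each new reward.

There are at most $P$ rewards in total. Hence Lemma B.1 holds with $W$ replaced by

$$W_{\rm lat}(x)=\max\Big\{x,\ \max_{r:\,\operatorname{mod}(r)\le x}\operatorname{val}(r)\Big\}.$$

The final circuit starts at the hardwired record of $o$, so it never evaluates an encoder. Since $W_{\rm lat}(x)\le2\Gamma_{\rm lat}x$ for $x\ge\sigma$, the first assertion follows.

For the second, suppose that polynomially bounded $\operatorname{mod}(r)$ always implies polynomially bounded $\operatorname{val}(r)$. Choosing a maximizing reward at each length shows that $W_{\rm lat}$ preserves polynomial bounds. Then (4) holds, and so $\mathbf{NP}\subseteq\mathbf{P/poly}$. ∎

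### B.4 Proof of Theorem 3.6

If $\mathbf{NP}\subseteq\mathcal C$, the parallel tests $Q_h^*(s,a)\ge v$ from Section B.2 put every $Q^*[r]$ with $r\in\mathcal C$ in $\mathcal C$.

For the remaining assertions, assume that $Q^*[r]\in\mathcal C$ for every $r\in\mathcal C$. Claim A.3 lets us apply this to polynomially many rewards at once. If membership in $X$ is in $\mathcal C$ and $h<H$, then so are the predicates

$$\operatorname{To}_h[X](s)=\mathbb 1[R_h(s)\cap X\ne\emptyset],\qquad \operatorname{From}_h[X](s)=\mathbb 1[s\in R_h(x)\text{ for some }x\in X].$$

The first follows from (2). By (1), the second equals $\operatorname{To}_h[\rho(X)](\rho(s))$.

**Step 1: Hamming weight is in $\mathcal C$.** In both parts, $H\ge n^{\Omega(1)}$. In part 2 this follows from $A^t\ge2^{n^\varepsilon}$.

Put $k=\lfloor\min\{H,n^{1/3}\}\rfloor$ and $\ell=\lfloor n/k\rfloor$. Draw independent uniform strings $u_{i,b}\in\{0,1\}^\ell$ for $i\in[k]$ and $b\in\{0,1\}$. Let $x_y$ be the concatenation of $u_{1,y_1},\dots,u_{k,y_k}$, padded with zeros to length $n$.

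For a given $x_y$, at most $kA^{2k}$ states $x'$ satisfy $R_h(x')\cap R_h(x_y)\ne\emptyset$ for some $h<k$. This is because each state has at most $A$ successors and, by (1), at most $A$ predecessors. If $y'\ne y$, one block of $x_{y'}$ is uniform and independent of $x_y$. The probability of any such intersection between distinct indices is therefore at most

$$4^k\,kA^{2k}\,2^{-\ell}=o(1).$$

Fix strings for which no such intersection occurs.

The set $X_i=\{x_y:y_i=1\}$ is recognizable in $\mathbf{AC}^0$ by comparing blocks. Define $r_{i-1}(s,a)=\operatorname{From}_{i-1}[X_i](s)$ for $i\in[k]$, and let later rewards be zero. This reward is in $\mathcal C$. Every trajectory from $x_y$ receives exactly $y_i$ at time $i-1$, so

$$V_0^*(x_y)=\sum_i y_i.$$

Since $k\ge n^{\Omega(1)}$, Hamming weight is in $\mathcal C$. For $\mathbf{AC}^0$ and $\mathbf{AC}^0[p]$ this contradicts Proposition 2.2, which proves part 1. In all cases it puts parity, and hence every affine map, in $\mathcal C$.

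**Step 2: $\mathbf{NP}\subseteq\mathcal C$.** Assume the growth condition, and let $\delta\ge1/\operatorname{poly}(n)$ be the fraction of states with $|R_t(s)|\ge2^{n^\varepsilon}$. Put $k=\lfloor n^\varepsilon/2\rfloor$. By the Cook–Levin construction and padding, it suffices to compute $\exists C$ for a polynomial-size CNF $C$ on $2k$ variables.

Draw independent uniform affine maps $y\mapsto x_y$ from $k$ bits to $n$ bits, and $g$ from $n$ bits to $k$ bits. Say that $s$ *belongs to* $y$ if $y$ is the only index with $s\in R_t(x_y)$.

The sets $X_{i,b}=\{x_y:y_i=b\}$ are affine subspaces, so they are recognizable in $\mathcal C$. A state $s$ belongs to $y$ exactly when, for every $i$,

$$\operatorname{From}_t[X_{i,y_i}](s)=1\quad\text{and}\quad\operatorname{From}_t[X_{i,1-y_i}](s)=0.$$

We can therefore decide in $\mathcal C$ whether $s$ belongs to an index, and recover that index. Hence the set

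$$G=\{s:\ s\text{ belongs to some }y\text{ and }C(y,g(s))=1\}$$

is recognizable in $\mathcal C$. The test $y\mapsto\operatorname{To}_t[G](x_y)$ is then in $\mathcal C$ as well.

If this test accepts $y$, some state of $G$ lies in $R_t(x_y)$. That state can belong only to $y$, so $(\exists C)(y)=1$.

Conversely, suppose $C(y,z)=1$. With probability $\delta$, we have $|R_t(x_y)|\ge2^{n^\varepsilon}$. Condition on such a value of $x_y$. Each other $x_{y'}$ is still uniform.

By (1), each $s\in R_t(x_y)$ is reachable in $t$ steps from at most $2^{n-n^\varepsilon}$ states. So $s$ fails to belong to $y$ with probability at most $2^{k-n^\varepsilon}$, which is at most $1/4$ for large $n$. By Markov's inequality, with probability at least $1/2$, at least $2^{n^\varepsilon-1}$ states belong to $y$. In that case, Claim A.1 shows that $g$ maps one of them to $z$ with probability at least $1/2$.

The test thus accepts each yes-instance with probability at least $\delta/4$, and it never accepts a no-instance. By a union bound over $y$, some disjunction of $O(k/\delta)$ independent copies computes $\exists C$. This circuit is in $\mathcal C$. ∎

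### B.5 Proof of Theorem 3.8

**The first reward.** Put $j=\lfloor\log(K/n)\rfloor$, and let $X$ be the zero set of a uniform affine map into $\{0,1\}^j$. By Claim A.1, each $R_t(s)$ misses $X$ with probability at most $1/n$. The linear part of the map has full rank with probability $1-o(1)$.

We can therefore fix a full-rank map such that $R_t(s)$ meets $X$ for at least a $1-2/n$ fraction of states. Then $X$ has dimension $n-j\ge n^\varepsilon$, and $|X|\le2n2^n/K$.

The goal reward for $X$ at time $t$ has optimal expected return at least $1-2/n$. If every polynomial-size policy has return below $1/2$ for infinitely many $n$, we are done. Otherwise, fix a polynomial-size policy $\pi$ with return at least $1/2$ for all large $n$.

**The second reward.** For $x\in X$, let the *basin* $B(x)$ be the set of initial states that $\pi$ takes to $x$ at time $t$. The basins are disjoint and cover at least half of all states. Since the environment is undirected, $B(x)\subseteq R_t(x)$, and so

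$$|B(x)|\le K\operatorname{poly}(n).\tag{5}$$

Basins with fewer than $K/n^2$ elements cover at most a $2/n$ fraction of all states.

Put $k=\lfloor n^\varepsilon/2\rfloor$, and let $f$ be a one-way permutation on $k$ bits. Let $\lambda(x)$ be the first $k$ coordinates of $x$ in an affine parametrization of $X$.

By Claim A.1, a random affine map $g:\{0,1\}^n\to\{0,1\}^k$ takes the value $f^{-1}(\lambda(x))$ on a basin $B(x)$ of size at least $K/n^2$, except with probability at most $2^kn^2/K=o(1)$. Call a basin *solvable* if $g$ takes this value on it. By averaging, fix $g$ so that solvable basins cover a $1/2-o(1)$ fraction of all states.

Define a polynomial-size search reward as follows.

- At time $h<t$, allow only the action $\pi_h(s)$.
- At time $t\le h<2t$, allow a move from $s$ to $s'$ exactly when $T(s',\pi_{2t-h-1}(s'))=s$.
- At time $2t$, the target consists of the states $s$ that lie in some basin $B(x)$ and satisfy $f(g(s))=\lambda(x)$. This is tested by running $\pi$ from $s$.

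From any state, following $\pi$ and retracing the path earns at least $2t$. From a solvable basin, the agent can return to any state of that basin and earn $2t+1$. The optimal expected return is therefore at least $2t+1/2-o(1)$.

**Small policies fail.** Suppose a polynomial-size policy $\pi'$ earns $2t+1$ from a fraction $\gamma$ of initial states. Each such trajectory is at some $x\in X$ at time $t$, and at time $2t$ it is at a state $s\in B(x)$ with $f(g(s))=\lambda(x)$.

From time $t$ on, the behavior of $\pi'$ depends only on $x$. By (5) and the bound on $|X|$, it succeeds from at least a $\gamma/\operatorname{poly}(n)$ fraction of $X$.

Given a uniform $y\in\{0,1\}^k$, sample $x$ uniformly from $\lambda^{-1}(y)$. Run $\pi'$ from $x$ between times $t$ and $2t$, and apply $g$ to the final state. This inverts $f$ with probability at least $\gamma/\operatorname{poly}(n)$, and the sampling randomness can be fixed by averaging.

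One-wayness forces $\gamma=o(1)$. The expected return of $\pi'$ is thus at most $2t+o(1)$, which is at least $1/3$ below the optimum for all large $n$. ∎
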